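\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Wmin}{W_{\mathrm{min}}}
\newcommand{\Wmax}{W_{\mathrm{max}}}

\title{A Short Convergence Proof for Writing in\\ Memristive Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A memristor is a circuit element whose conductance, called its memductance, is set by the history of the voltage across it. Crossbar arrays of memristors can therefore hold the weights of an Artificial Neural Network (ANN). Heidema, van Waarde, and Besselink gave a feedback algorithm for writing these weights and proved that, under a bound on the gain, it reaches any realizable weight within a given tolerance in finite time. They assume an odd activation function and a memductance that lies between two positive constants, both functions being strictly increasing and Lipschitz continuous. In this paper, under the same assumptions, we show (1) that their theorem follows from a short counting argument, which uses no stability theorem and bounds the number of pulses, (2) that the argument covers every gain below twice the original bound, and (3) that in no layer can the factor two be increased for this class of circuits.
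\end{abstract}

\begin{IEEEkeywords}
Memristors, crossbar arrays, artificial neural networks, writing, finite termination.
\end{IEEEkeywords}

\section{INTRODUCTION}
Much of the energy spent on evaluating a neural network digitally goes into moving its weights between memory and processor. Analog hardware offers a way around this, as it can compute where the weights are stored. The memristor \cite{Chua1971} suits this purpose: its conductance can be adjusted by a voltage and persists once the voltage is removed. A crossbar array of memristors multiplies a vector of voltages by a matrix of conductances \cite{Sebastian2020}, and a cascade of arrays, joined by activation functions, realizes a feedforward ANN.

Before such a circuit is of use, the weights have to be \emph{written} into it. For a single array, Heidema, van Waarde, and Besselink \cite{Heidema2024} proposed voltage pulses proportional to the measured error and proved convergence with a quadratic Lyapunov function. In \cite{Heidema2025}, they treated inference, reading, and writing for cascades of arrays. Writing is harder there, since a pulse reaches its target through other memristors, whose states change during the pulse.

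The main convergence result, \cite[Thm.~3]{Heidema2025}, states that the writing algorithm nevertheless succeeds if the gain is small enough. Its proof, the only one that we are aware of, starts from bounds on the transmitted voltage. It then establishes a global Lipschitz estimate for the circuit equations, passes to a sampled system with one state per layer, bounds the decrease of a Lyapunov function by a specially constructed class $\mathcal{K}$ function, and invokes a partial stability theorem \cite[Thm.~13.9]{Haddad2008}.

Now, the algorithm applies a correction only when the error exceeds a fixed tolerance. We observe that each correction therefore brings the flux of the target memristor closer to its desired value by at least a fixed amount, so that the corrections can simply be counted. Reasoning of this type is classical for relaxation methods \cite{Agmon1954,Motzkin1954} and the perceptron \cite{Novikoff1962}. The voltage bounds and the resulting upper bound on a flux step are due to \cite{Heidema2025}. We derive them again, and no proof below depends on a cited result.

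For the circuits of \cite{Heidema2025}, specified in Assumptions~\ref{ass:sigma} and~\ref{ass:W}, and for realizable target weights, this paper contributes the following: (1) we give a short proof of \cite[Thm.~3]{Heidema2025} in full, together with a bound on the number of pulses; (2) we extend the theorem to all gains below twice the original bound, which in the first layer is the range found in \cite{Heidema2024}; (3) we show by example that no larger factor works for all of these circuits, whichever layer is written.

Section~\ref{sec:model} describes the circuit and Section~\ref{sec:problem} states the writing problem. The convergence proof is in Section~\ref{sec:writing}. Section~\ref{sec:applications} contains examples, and Section~\ref{sec:conclusions} concludes.

\textit{Notation}: We write $[n]=\{1,\ldots,n\}$. The $m$-fold composition of a function $\rho$ with itself is $\rho^{\circ m}$, where $\rho^{\circ 0}$ is the identity. Scalar functions act entrywise on vectors and matrices. A function $f:\R\to\R$ is $c$-Lipschitz if $|f(a)-f(b)|\leq c|a-b|$ for all $a,b\in\R$.

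\section{MEMRISTIVE NEURAL NETWORKS}\label{sec:model}
\subsection{Artificial neural networks}
Consider an ANN with layer sizes $n_0,\ldots,n_L$, weight matrices $\hat M^\ell\in\R^{n_\ell\times n_{\ell-1}}$, and activation function $\sigma:\R\to\R$. It maps an input $a^0$ to an output $a^L$ through
\begin{equation}\label{eqn:ANN}
a^\ell=\sigma(\hat M^\ell a^{\ell-1}),\quad \ell\in[L].
\end{equation}

\begin{assumption}\label{ass:sigma}
The function $\sigma$ is odd, strictly increasing, and $\eta$-Lipschitz.
\end{assumption}

\subsection{Memristors}
A flux-controlled memristor with flux $\varphi$, voltage $V$, and current $I$ obeys $\dot\varphi=V$ and $I=W(\varphi)V$. The function $W:\R\to\R$ is its \emph{memductance}.

\begin{assumption}\label{ass:W}
The function $W$ is strictly increasing and $\beta$-Lipschitz, and $0<\Wmin\leq W(\varphi)\leq\Wmax$ for all $\varphi\in\R$.
\end{assumption}

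\begin{remark}
These are the assumptions of \cite{Heidema2025}, where ``strictly monotone'' is defined to mean strictly increasing. The continuous differentiability of $\sigma$ required there is not needed.
\end{remark}

\subsection{Circuit implementation}\label{sec:circuit}
The circuit has one crossbar array for each $\ell\in[L]$. The $(k,j)$-th memristor in layer $\ell$, with $k\in[n_\ell]$ and $j\in[n_{\ell-1}]$, has flux $\varphi^\ell_{kj}$ and a switch $S^\ell_{kj}$, which equals $1$ if closed and $0$ if open. For input voltages $P^0$, the fluxes, the measured row currents $\bar J^\ell$, and the potentials $P^\ell$ satisfy
\begin{equation}\label{eqn:circuit}
\begin{aligned}
\dot\varphi^\ell_{kj}&=S^\ell_{kj}P^{\ell-1}_j,\\
\bar J^\ell_k&=\textstyle\sum_{j=1}^{n_{\ell-1}}S^\ell_{kj}W(\varphi^\ell_{kj})P^{\ell-1}_j,\\
P^\ell_k&=\sigma(\bar J^\ell_k).
\end{aligned}
\end{equation}
All inputs and switch settings in this paper are piecewise constant, and fluxes are continuous in time.

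Note that \eqref{eqn:circuit} is solved by successive integration. If $P^{\ell-1}$ is known and piecewise continuous, then the first line gives $\varphi^\ell$ as an integral of a known function, and the other two lines give a piecewise continuous $P^\ell$. Hence, for any initial fluxes, there is exactly one solution, and it is defined for as long as the input is.

\section{PROBLEM STATEMENT}\label{sec:problem}
The matrices $W(\varphi^\ell)$ play the role of the weights $\hat M^\ell$. We call a matrix \emph{realizable} if all its entries lie in the range of $W$.

\begin{problem}[Writing problem]\label{prob:writing}
Given $\epsilon>0$ and realizable matrices $W_d^\ell\in\R^{n_\ell\times n_{\ell-1}}$, $\ell\in[L]$, choose the input and the switches, on the basis of the measured currents, such that at some finite time
\[
|W^\ell_{d,kj}-W(\varphi^\ell_{kj})|\leq\epsilon
\]
for all $\ell\in[L]$, $k\in[n_\ell]$, and $j\in[n_{\ell-1}]$.
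\end{problem}

\section{WRITING}\label{sec:writing}
The method of \cite{Heidema2025} writes one memristor at a time, by connecting it to the input along a path.

\begin{definition}\label{def:path}
A \emph{path} to the $(k,j)$-th memristor in layer $\ell$ is a tuple $\gamma=(\gamma_0,\ldots,\gamma_\ell)$ with $\gamma_\kappa\in[n_\kappa]$, $\gamma_{\ell-1}=j$, and $\gamma_\ell=k$. The path is \emph{selected} if the $(\gamma_\kappa,\gamma_{\kappa-1})$-th switch is the only closed switch in layer $\kappa$ for each $\kappa\in[\ell]$ and, in case $\ell<L$, all switches in layer $\ell+1$ are open.
\end{definition}

For a selected path, write $\phi^\kappa=\varphi^\kappa_{\gamma_\kappa\gamma_{\kappa-1}}$, $P^\kappa_\gamma=P^\kappa_{\gamma_\kappa}$, and $\bar J^\kappa_\gamma=\bar J^\kappa_{\gamma_\kappa}$. Then, \eqref{eqn:circuit} gives, for $\kappa\in[\ell]$,
\begin{equation}\label{eqn:path}
\dot\phi^\kappa=P_\gamma^{\kappa-1},\quad
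\bar J^\kappa_\gamma=W(\phi^\kappa)P_\gamma^{\kappa-1},\quad
P^\kappa_\gamma=\sigma(\bar J^\kappa_\gamma).
\end{equation}
Let $\hat W=W^\ell_{d,kj}$ be the desired memductance and let $\hat\phi$ be the flux with $W(\hat\phi)=\hat W$. Algorithm~\ref{alg:write} restates \cite[Alg.~3]{Heidema2025}. It uses the measured error
\begin{equation}\label{eqn:error}
e_i=\hat W-\frac{\bar J^\ell_\gamma(iT)}{P^{\ell-1}_\gamma(iT)},
\end{equation}
whose denominator is computed as $\sigma(\bar J^{\ell-1}_\gamma(iT))$ if $\ell\geq2$ and is the applied voltage if $\ell=1$.

\begin{algorithm}[ht]
\caption{Writing one memristor \cite{Heidema2025}}\label{alg:write}
Given are $\epsilon,\alpha,T>0$, a voltage $x\neq0$, and a path $\gamma$.
\begin{algorithmic}[1]
\State Select $\gamma$ and apply $P^0_\gamma=x$ on $[0,T]$
\State Set $i=1$ and measure $e_1$
\While{$|e_i|>\epsilon$}
\State Apply $P^0_\gamma=\alpha e_i$ on $(iT,(i+1)T]$ \label{step:correct}
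\State Set $i=i+1$ and measure $e_i$
\EndWhile
\end{algorithmic}
\end{algorithm}

We call each pulse in step~\ref{step:correct} a \emph{correction}. To count the corrections, define $\rho(r)=\sigma(\Wmin r)$ and
\[
G=(\eta\Wmax)^{\ell-1},\qquad \delta=T\rho^{\circ(\ell-1)}(\alpha\epsilon).
\]
Here, $\delta>0$, since $\rho$ is strictly increasing and $\rho(0)=0$. The following is \cite[Thm.~3]{Heidema2025}, with the bound \eqref{eqn:count} added.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:sigma} and~\ref{ass:W} hold. Consider $\epsilon>0$, a realizable $W_d^\ell$, and any path to the $(k,j)$-th memristor in layer $\ell\in[L]$. Suppose that $\alpha,T>0$ satisfy
\begin{equation}\label{eqn:gain}
T\alpha\leq\frac{1}{\beta(\eta\Wmax)^{\ell-1}}.
\end{equation}
Then, for all initial fluxes and all $x\neq0$, Algorithm~\ref{alg:write} is well defined and stops after
\begin{equation}\label{eqn:count}
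N\leq|\hat\phi-\phi^\ell(T)|/\delta
\end{equation}
corrections. At the stopping time $\hat T=(N+1)T$, we have $|\hat W-W(\phi^\ell(\hat T))|\leq\epsilon$.
\end{theorem}

\begin{proof}
As $\sigma$ is odd and strictly increasing with $|\sigma(z)|\leq\eta|z|$, the potential $P_\gamma^\kappa=\sigma(W(\phi^\kappa)P_\gamma^{\kappa-1})$ has the sign of $P_\gamma^{\kappa-1}$, and
\[
\rho(|P_\gamma^{\kappa-1}|)\leq|P_\gamma^\kappa|\leq\eta\Wmax|P_\gamma^{\kappa-1}|.
\]
Applying this for $\kappa=1,\ldots,\ell-1$ shows that $\dot\phi^\ell=P_\gamma^{\ell-1}$ has the sign of $P^0_\gamma$, and
\begin{equation}\label{eqn:voltage}
\rho^{\circ(\ell-1)}(|P^0_\gamma|)\leq|P_\gamma^{\ell-1}|\leq G|P^0_\gamma|.
\end{equation}
The algorithm applies only nonzero voltages. Hence, the denominator in \eqref{eqn:error} is nonzero and, by \eqref{eqn:path},
\[
e_i=W(\hat\phi)-W(\phi^\ell(iT)).
\]

Now, let $d_i=|\hat\phi-\phi^\ell(iT)|$ and suppose that $|e_i|>\epsilon$. As $W$ is increasing, the voltage $\alpha e_i$ has the sign of $\hat\phi-\phi^\ell(iT)$. The correction thus moves the flux from $\phi^\ell(iT)$ in the direction of $\hat\phi$. Integrating \eqref{eqn:voltage} over the pulse and using $\epsilon<|e_i|\leq\beta d_i$, we find that the length $s_i$ of this move satisfies
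\begin{equation}\label{eqn:step}
\delta\leq s_i\leq T\alpha\beta G\,d_i.
\end{equation}
By \eqref{eqn:gain}, we have $s_i\leq d_i$, and therefore
\[
0\leq d_{i+1}=d_i-s_i\leq d_i-\delta.
\]
This can happen at most $d_1/\delta$ times. The loop hence ends after $N\leq d_1/\delta$ corrections, which means that $|e_{N+1}|\leq\epsilon$.
\end{proof}

Note that \eqref{eqn:voltage} holds whatever the fluxes $\phi^1,\ldots,\phi^{\ell-1}$ are, so that their evolution never has to be followed. It also gives $d_1\leq|\hat\phi-\phi^\ell(0)|+TG|x|$, which turns \eqref{eqn:count} into a bound in terms of the initial data.

\begin{remark}
The proof in \cite{Heidema2025} also yields $\phi^\ell(iT)\to\hat\phi$ when the feedback $\alpha e_i$, with $e_i=\hat W-W(\phi^\ell(iT))$, is applied indefinitely. This is not lost here. Under \eqref{eqn:gain}, each correction moves the flux towards $\hat\phi$ without passing it, so $|e_i|$ is nonincreasing. Since Theorem~\ref{thm:main} holds for every $\epsilon>0$, it follows that $e_i\to0$, and continuity of $W^{-1}$ gives the limit.
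\end{remark}

Condition \eqref{eqn:gain} served only to rule out overshoot. However, an overshoot is harmless if the flux ends up closer to $\hat\phi$ by a fixed amount. This leads to a larger range of gains.

\begin{corollary}\label{cor:two}
Theorem~\ref{thm:main} remains true if \eqref{eqn:gain} is weakened to
\begin{equation}\label{eqn:gain2}
\lambda:=T\alpha\beta(\eta\Wmax)^{\ell-1}<2
\end{equation}
and the bound in \eqref{eqn:count} is multiplied by $\max\{1,\lambda/(2-\lambda)\}$.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main} up to and including \eqref{eqn:step} does not use \eqref{eqn:gain}. Thus, each correction satisfies $\delta\leq s_i\leq\lambda d_i$ and $d_{i+1}=|d_i-s_i|$. Consequently,
\[
d_i-d_{i+1}=\min\{s_i,2d_i-s_i\}\geq\min\{1,\tfrac{2}{\lambda}-1\}\,\delta>0,
\]
and we count as before.
\end{proof}

For $\ell=1$, condition \eqref{eqn:gain2} reads $T\alpha<2/\beta$, as in \cite[Thm.~2]{Heidema2024}. The whole network is now written from the last layer to the first, following \cite[Alg.~4]{Heidema2025}.

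\begin{corollary}
Let Assumptions~\ref{ass:sigma} and~\ref{ass:W} hold. For $\ell=L,L-1,\ldots,1$, apply Algorithm~\ref{alg:write} to each memristor in layer $\ell$ in turn, with $\alpha,T>0$ satisfying \eqref{eqn:gain2}. This solves Problem~\ref{prob:writing}.
\end{corollary}

\begin{proof}
Each of the finitely many runs stops within tolerance, by Corollary~\ref{cor:two}. During a run for layer $\ell$, the memristors off the path keep their flux: up to layer $\ell+1$ their switches are open, and beyond it they receive zero voltage because $\sigma(0)=0$. The memristors on the path, other than the target, lie in layers that are still to be written. Hence, no run disturbs the result of an earlier one.
\end{proof}

\section{APPLICATIONS}\label{sec:applications}
\subsection{Application 1 - an explicit pulse count}
Consider the two-layer example of \cite[Sec.~VII-A]{Heidema2025}, in which $\sigma=\tanh$, $W(\varphi)=2+\arctan\varphi$, $T=1$, and $\epsilon=0.05$. The initial fluxes are zero and the desired weights lie in $[\tfrac12,\tfrac72]$. Here, $\eta=\beta=1$, $\Wmin=2-\tfrac\pi2$, and $\Wmax=2+\tfrac\pi2$. In the second layer, \eqref{eqn:gain} allows $\alpha\leq2/(4+\pi)$, whereas \eqref{eqn:gain2} allows every $\alpha<4/(4+\pi)$.

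For the gain $\alpha=2/(4+\pi)$ used in \cite{Heidema2025}, we obtain $\delta=\tanh(\Wmin\alpha\epsilon)>0.006$. Moreover, $|\hat\phi|\leq\tan\tfrac32$, and $|\phi^2(T)|\leq1$ because $|\tanh|\leq1$. Hence, $d_1<15.2$, and each memristor in the second layer needs at most $2533$ corrections. This is a worst-case bound, and we do not claim that it is attained.

\subsection{Application 2 - the limit on the gain}
We now show that the constant $2$ in \eqref{eqn:gain2} cannot be raised. To this end, we use that a pulse is undone by the opposite pulse. This is the symmetry behind \cite[Lem.~1]{Heidema2025}.

\begin{lemma}\label{lem:reverse}
Consider \eqref{eqn:circuit} under Assumptions~\ref{ass:sigma} and~\ref{ass:W}, with constant switches. Let $\tau>0$ and $v\in\R^{n_0}$. If $P^0=v$ on $(0,\tau)$ and $P^0=-v$ on $(\tau,2\tau)$, then $\varphi^\ell(2\tau)=\varphi^\ell(0)$ for all $\ell\in[L]$.
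\end{lemma}

A proof is given in Appendix~\ref{app:reverse}. With the lemma, we can make Algorithm~\ref{alg:write} cycle.

\begin{proposition}\label{prop:sharp}
For every $\ell\geq1$ and $c>2$, there are a circuit satisfying Assumptions~\ref{ass:sigma} and~\ref{ass:W}, initial fluxes, a realizable target in layer $\ell$, and parameters with $2\leq\lambda<c$ for which Algorithm~\ref{alg:write} never stops.
\end{proposition}

\begin{proof}
Take $L=\ell$, one memristor per layer, $\sigma(z)=z$, and
\[
W(\varphi)=\begin{cases}
3+\varphi & \text{if } |\varphi|\leq1,\\
3+\operatorname{sign}(\varphi)\,(2-1/|\varphi|) & \text{if } |\varphi|>1.
\end{cases}
\]
The assumptions hold with $\eta=\beta=\Wmin=1$ and $\Wmax=5$. Let $T=1$, $\hat W=3$, and $x=5^{1-\ell}$, and let $\phi^\kappa(0)=R$ for $\kappa<\ell$, where $R\in\R$. All fluxes increase during the first pulse. The increase of $\phi^\ell$ is
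\[
s=\int_0^1x\prod_{\kappa=1}^{\ell-1}W(\phi^\kappa(t))\,dt,
\]
so that $(W(R)/5)^{\ell-1}\leq s\leq1$. As $s$ depends on neither $\phi^\ell(0)$ nor $\alpha$, we may choose $\phi^\ell(0)=-s/2$, $\alpha=2x/s$, and $0<\epsilon<s/2$.

Then, $\phi^\ell(1)=s/2$ and $e_1=-s/2$, so the first correction has voltage $-x$. By Lemma~\ref{lem:reverse}, it returns all fluxes to their initial values. Hence, $e_2=s/2$, the next voltage is $x$, and the process repeats forever. Finally, $\lambda=2/s\geq2$ tends to $2$ as $R\to\infty$, so $\lambda<c$ for $R$ large enough.
\end{proof}

\section{CONCLUSIONS}\label{sec:conclusions}
We have proved the writing theorem of \cite{Heidema2025} by bounding a single correction from both sides. The tolerance makes each flux step at least $\delta$ long, and the gain condition keeps it from passing the target. For realizable targets and under Assumptions~\ref{ass:sigma} and~\ref{ass:W}, this gave an explicit bound on the number of pulses, as well as termination for all gains below twice the original bound. A periodic example showed that no larger factor holds for the whole class of circuits.

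The analysis assumes exact current measurements. A natural next question is how small the tolerance can be chosen when they are noisy.

\section{APPENDIX}
\subsection{Proof of Lemma~\ref{lem:reverse}}\label{app:reverse}
Collect all fluxes in $\varphi$. Eliminating the currents and the potentials $P^1,\ldots,P^L$ from \eqref{eqn:circuit} gives $\dot\varphi=F(\varphi,P^0)$, where $F(\varphi,-v)=-F(\varphi,v)$ because $\sigma$ is odd. Hence, $\psi(t)=\varphi(2\tau-t)$ satisfies $\dot\psi=F(\psi,-v)$ on $(\tau,2\tau)$, and $\psi(\tau)=\varphi(\tau)$. By the uniqueness shown in Section~\ref{sec:circuit}, $\psi=\varphi$ on $[\tau,2\tau]$. In particular, $\varphi(2\tau)=\psi(2\tau)=\varphi(0)$. \qed

\subsection{Inference and reading}
For completeness, we note that Lemma~\ref{lem:reverse} also justifies the inference and reading procedures of \cite[Thms.~1 and~2]{Heidema2025}, along the same lines as in that paper. Both keep the switches constant and apply an input $-\hat u$ on $[0,\tau)$, $\hat u$ on $[\tau,3\tau]$, and $-\hat u$ on $(3\tau,4\tau]$. Using the lemma twice gives $\varphi(0)=\varphi(2\tau)=\varphi(4\tau)$, so the experiment restores all fluxes.

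If all switches are closed, then \eqref{eqn:circuit} at time $2\tau$ is the recursion \eqref{eqn:ANN} with $a^0=\hat u$ and $\hat M^\ell=W(\varphi^\ell(0))$. Thus, $P^L(2\tau)$ is the output of the ANN. If instead a path $\gamma$ to a memristor in layer $\ell$ is selected and $\hat u_{\gamma_0}=1$, then $P_\gamma^{\ell-1}(2\tau)\neq0$ by \eqref{eqn:voltage}, and the measurements determine $W(\phi^\ell(0))=\bar J^\ell_\gamma(2\tau)/P_\gamma^{\ell-1}(2\tau)$.

\end{document}
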